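\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clO}{\mathcal{O}}
\newcommand{\clU}{\mathcal{U}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\Inf}{\mathsf{I}}

\begin{document}

\title[Fractional diffusions with unknown drift]{Minimax exponents for estimating the noise coefficients of fractional diffusions with unknown drift and $H>1/2$}
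\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a differential equation driven by fractional Brownian motion with Hurst index $H\in(\frac12,1)$, observed on the uniform partition of $[0,1]$ into $N=2^n$ intervals. The noise vector fields are of class $C^1_b$ and known up to scalar coefficients. The drift is unknown, bounded, continuous, and $\eta$-H\"older in space. Under a rank condition, we estimate the coefficients with error $\clO(N^{-\kappa})$, where
$$
\kappa=\min\Big\{\frac12,\ 2-2H,\ \frac1{1-\eta}-H\Big\}.
$$
Already for constant vector fields that leave two coordinates free of noise, no estimator improves on this by more than a factor $\ln N$, uniformly in the drift. For continuous drifts ($\eta=0$), the setting of Leahy and Nilssen, the minimax exponent is thus $1-H$; their bound has exponent $H(1-H)$. If the drift is also $\eta$-H\"older in time, the exponent is $\min\{\frac12,\frac1{1-\eta}-H\}$. If instead the noise is uniformly elliptic, it is $\min\{\frac12,2-2H\}$. The term $\frac1{1-\eta}-H$ arises because noiseless coordinates can serve as a memory. The lower bound builds such a memory from Peano's example, and the upper bound limits all such memories by an entropy inequality.
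\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that a solution of
\begin{equation}\label{eq:model}
\rmd y_t=u_t(y_t)\,\rmd t+\sum_{k=1}^K\theta_k\sigma_k(y_t)\,\rmd B^k_t,\qquad t\in[0,1],\quad y_0\in\R^d,
\end{equation}
is recorded at the multiples of $h=2^{-n}$, and that one wants to recover $\theta$. Here $B$ is a fractional Brownian motion (fBm) with Hurst index $H$, the vector fields $\sigma_k$ are known, and the drift $u$ is not. Leahy and Nilssen \cite{LN} estimate $\theta$ and $H$ from the scaled quadratic variations
$$
\langle f(y)\rangle^{(1-2H),n}_1=h^{1-2H}\sum_i\big(f(y_{(i+1)h})-f(y_{ih})\big)^2
$$
of finitely many test functions $f$. Their estimators make no use of $u$, which need only be continuous, and the noise may be degenerate. For $H>\frac12$ they obtain the almost sure error $\clO(h^{H(1-H)-\epsilon})$, and in \cite[Section 6]{LN} they ask for the optimal rate.

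One might expect the answer $h^{1/2}$. This is the optimal rate for $\theta B$ when $H$ is known, and a logarithm is lost when it is not \cite{BF}. Quadratic variations of second differences attain it \cite{IL}, and related results for equations with regular coefficients can be found in \cite{KMR,LT}; see \cite{ABP} for a survey of inference for fractional diffusions. The closest recent work is that of Blessing Neamtu, Crisan and Lang \cite{BCL}. For a viscous fluid equation with one fractional transport noise, they raise the exponent of \cite{LN} to $\min\{\frac12,2-2H\}$ with first differences and to $\frac12$ with second differences.

We show that neither of these exponents can hold uniformly over bounded continuous drifts in \eqref{eq:model}, whatever the estimator, and we find the exponents that do. Throughout, $H\in(\frac12,1)$, the $\sigma_k$ are of class $C_b^1$, and $u$ is continuous and bounded by one. For $\eta\in[0,1)$ we distinguish three settings:
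\begin{equation}\label{eq:kappa}
\renewcommand{\arraystretch}{1.4}
\begin{array}{lll}
\textnormal{(A)}& u \text{ is $\eta$-H\"older in space},&\kappa=\min\{\frac12,\,2-2H,\,\frac1{1-\eta}-H\};\\
\textnormal{(B)}& u \text{ is $\eta$-H\"older in space and time},&\kappa=\min\{\frac12,\,\frac1{1-\eta}-H\};\\
\textnormal{(C)}& \text{as in (A), with uniformly elliptic noise},&\kappa=\min\{\frac12,\,2-2H\}.
\end{array}
\end{equation}
Our results are the following.
\begin{enumerate}
\item Under the rank condition of \cite{LN}, a second-difference version of their estimator of $\theta$ has error $\clO(h^\kappa)$, uniformly in the drift. It does not depend on $\eta$ or on the setting. When $H$ is unknown, both $H$ and $\theta$ are recovered with almost sure error $\clO(h^{\kappa-\epsilon})$ (Theorem \ref{thm:estimation}).
\item For the coordinate vector fields $\sigma_k=e_k$ and known $H$, every estimator of $\theta$ has worst-case error at least $ch^\kappa/n$. This holds in (A) and (B) if $d\ge K+2$, and in (C) with $d=K$ (Corollary \ref{cor:minimax}).
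\item In particular, for merely continuous drifts the exponent $H(1-H)$ can be raised to $1-H$, and in the minimax sense no further. The original estimator of \cite{LN} attains $1-H$ (Remark \ref{rem:original}).
\item For $\sigma_k=e_k$, $d\geq K+3$ and time-independent $\eta$-H\"older drifts, the rate $h^{1/2}$ is uniformly attainable if and only if
$$
\eta\ge\eta_*:=\frac{2H-1}{2H+1}.
$$
\end{enumerate}
Thus, for every $H>\frac12$ and small $\eta$, adjoining two noiseless coordinates to a scalar equation makes estimation polynomially harder, although both new coordinates are observed.

The term $2-2H$ has a familiar origin: an irregular mean can imitate independent noise, as in variance estimation for nonparametric regression \cite{WBCL}. The main point of this paper is the term $\frac1{1-\eta}-H$. The time regularity of $t\mapsto u_t(y_t)$ does not explain it, since in (B) that regularity yields only the smaller exponent $1-H+\eta H$. The explanation is that an $\eta$-H\"older vector field can expand a point into a circle of radius $\mu\approx h^{1/(1-\eta)}$, and collapse the circle again, between two observations. The angle on the circle can store the position at the last observation. A feedback that reads the angle then changes each increment by a relative amount of about $\mu/h^H$, and a time-reversal symmetry makes this indistinguishable from a change of $\theta$.

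The matching upper bound says that no drift does better. The state can remain correlated with the recent noise only if it keeps discarding older information, and at spatial resolution $\ell$ the drift discards information at a rate of order at most $\ell^{\eta-1}$. The idea is that of Landauer's principle \cite{Landauer}. For smooth Markovian flows, the relation between such information and volume contraction appears in Baxendale \cite{Bax}. Here there is neither a flow nor a Markov property. We work at finite resolution, using the continuity of entropy for smoothed laws as in \cite{PW}, and we condition on the future of the noise. The passage from information to bias follows \cite{RZ}. In the elliptic case we use a multiscale form of the freezing argument of \cite{FP,DR}.

Our lower bounds are minimax bounds, and the unfavourable drifts depend on $n$. We prove no lower bound for the estimation of $H$, and we do not determine the exponent when $d=K+1$. Nor do we treat $H\le\frac12$, where a bounded drift changes a normalized increment by at most $h^{1/2}$.

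Section \ref{sec:prelim} sets up the model and proves a decomposition of the second differences of fBm. Section \ref{sec:corr} bounds the correlation between the noise and functions of the state. Sections \ref{sec:qv} and \ref{sec:est} deduce the rates for the scaled quadratic variation and for the estimators. Section \ref{sec:lower} contains the lower bounds.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
We write $N=2^n$, $h=1/N$, $t_i=ih$, and
$$
\delta x_{st}=x_t-x_s,\qquad \Delta_ix=x_{t_{i+2}}-2x_{t_{i+1}}+x_{t_i}\quad(0\le i\le N-2).
$$
The H\"older seminorm of order $\gamma$ is $[\,\cdot\,]_\gamma$, the norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $\sigma_k[f]=Df\,\sigma_k$. We fix $\alpha=\frac H2+\frac14\in(\frac12,H)$ and note that
\begin{equation}\label{eq:alpha}
2\alpha=H+\frac12=\frac1{1-\eta_*},\qquad \eta_*<\frac13.
\end{equation}
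Constants $c,C>0$ may depend on $H,\eta,d,K,y_0$, the $\sigma_k$ and the test functions. They never depend on $n$, $\theta$, $u$ or the choice of solution. We assume that $n$ is large whenever convenient.

\subsection{Fractional Brownian motion}
Let $(\clF_t)_{t\in\R}$ be a filtration and $W$ a two-sided Brownian motion in $\R^K$ such that, for $s<t$, $\delta W_{st}$ is $\clF_t$-measurable and independent of $\clF_s$. We take the standard fBm in Mandelbrot--Van Ness form,
\begin{equation}\label{eq:mvn}
B_t=a_H\int_\R\big((t-r)_+^{H-\frac12}-(-r)_+^{H-\frac12}\big)\rmd W_r,\qquad t\in\R.
\end{equation}
For each $t$, the increments of $B$ and those of $W$ on $(-\infty,t]$ have the same closed linear span \cite{PT}. We also use the decreasing family
$$
\clG_t=\sigma(\delta B_{tr}:r\ge t).
$$
Let $R\phi(t)=\int\phi(r)|t-r|^{2H-2}\rmd r$. For $\phi,\phi'\in L^{1/H}(\R)$, Wiener integrals with respect to a component of $B$ satisfy
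\begin{equation}\label{eq:wiener}
\E\Big[\int\phi\,\rmd B^k\int\phi'\,\rmd B^k\Big]=H(2H-1)\int\phi'R\phi,\qquad \Big\|\int\phi\,\rmd B^k\Big\|_2\le C\|\phi\|_{L^{1/H}}.
\end{equation}
The second statement is the Hardy--Littlewood--Sobolev inequality; see \cite{MMV}.

The next lemma splits a second difference into a part independent of the future and a part independent of the past.

\begin{lemma}\label{lem:split}
Let $Z=h^{-H}\Delta_iB^k$ and $t\in[t_i,t_{i+2}]$. Then $Z=\sum_{j\ge0}(G_j^-+G_j^+)$ in $L^2(\Omega)$, where the $G_j^\pm$ are centered Gaussian variables with $\|G_j^\pm\|_2\le C2^{-jH}$, and
\begin{enumerate}[(i)]
\item $G_j^-$ is $\clG_{t-2^jh}$-measurable and independent of $\clG_t$;
\item $G_j^+$ is $\clF_{t+2^jh}$-measurable and independent of $\clF_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling and translation we may take $h=1$ and $t=0$. Then $Z=\int\phi\,\rmd B^k$ with $|\phi|\le 1_{[-2,2]}$ and $\int\phi=0$. Hence $\psi=R\phi$ satisfies $|\psi(r)|\le C(1+|r|)^{2H-3}$, so it is bounded and integrable. Put $\psi^-=\psi1_{(-\infty,0)}$ and $\psi^+=\psi1_{(0,\infty)}$.

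The operator $R$ is the Fourier multiplier $c|\xi|^{1-2H}$. Away from the origin, the kernel of the reciprocal multiplier $R^{-1}$ is a multiple of $|r|^{-2H}$. Define the distributions $\phi^\pm=R^{-1}\psi^\pm$, so that $\phi^++\phi^-=\phi$. On the half-line where $\psi^\pm$ vanishes, the kernel gives
\begin{equation}\label{eq:phipm}
|\phi^\pm(r)|\le C\min\{|r|^{1-2H},|r|^{-2H}\}.
\end{equation}
On the other half-line the same bound follows from $\phi^\pm=\phi-\phi^\mp$. There is no additional term supported at the origin, because for every test function $\varphi$,
$$
|\langle\phi^\pm,\varphi(\cdot/\epsilon)\rangle|\le\|\psi\|_\infty\|R^{-1}[\varphi(\cdot/\epsilon)]\|_{L^1}=\clO(\epsilon^{2-2H})\to0\qquad(\epsilon\to0).
$$
Thus $\phi^\pm\in L^1\cap L^{1/H}$ and $R\phi^\pm=\psi^\pm$.

Let $Z^\pm=\int\phi^\pm\rmd B^k$. By \eqref{eq:wiener}, $Z^-$ is independent of $\clG_0$. Likewise $Z^+$ is orthogonal to the increments of $B$ before time $0$. It is therefore a Wiener integral of $W$ over $(0,\infty)$, and is independent of $\clF_0$. By \eqref{eq:wiener} and \eqref{eq:phipm}, for $\rho\ge1$,
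$$
\|Z^--\E[Z^-|\clG_{-\rho}]\|_2+\|Z^+-\E[Z^+|\clF_\rho]\|_2\le C\Big(\int_\rho^\infty r^{-2}\rmd r\Big)^H=C\rho^{-H}.
$$
Take for $G_j^-$ and $G_j^+$ the successive differences of the martingales $\E[Z^-|\clG_{-2^j}]$ and $\E[Z^+|\clF_{2^j}]$, $j\geq 0$, with $G_0^\pm$ equal to their initial values.
\end{proof}

\subsection{The model}
We assume that $\sigma_1,\dots,\sigma_K$ are bounded and have bounded continuous derivatives, that $y_0$ is deterministic, and that $\theta\in\Theta=[\frac12,2]^K$. Let $\sigma$ be the $d\times K$ matrix with columns $\theta_k\sigma_k$. The noise is \emph{uniformly elliptic} if $\sum_k\sigma_k\sigma_k^\top\ge cI$ on $\R^d$.

\begin{definition}
For $\eta\in[0,1)$, let $\clU_\eta$ be the set of continuous $u:[0,1]\times\R^d\to\R^d$ with $|u|\le1$ and $|u_t(x)-u_t(x')|\le2|x-x'|^\eta$. Let $\clU_\eta^\circ$ be the subset on which $|u_t(x)-u_{t'}(x')|\le2|(t,x)-(t',x')|^\eta$. Settings \textnormal{(A)} and \textnormal{(C)} of \eqref{eq:kappa} refer to $\clU_\eta$, and setting \textnormal{(B)} refers to $\clU^\circ_\eta$.

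A solution of \eqref{eq:model} is an $(\clF_t)$-adapted process with $\alpha$-H\"older paths that satisfies the equation in the sense of Young.
\end{definition}

Both classes decrease as $\eta$ increases, and for $\eta=0$ the H\"older conditions are void. Solutions need not be unique, and our upper bounds hold for all of them.

The Young--Lo\`eve estimate \cite{FH} gives, for $0\le s\le t\le1$,
\begin{equation}\label{eq:apriori}
|\delta y_{st}|\le\Lambda|t-s|^\alpha,\qquad\Big|\delta y_{st}-\int_s^tu_r(y_r)\rmd r-\sigma(y_s)\delta B_{st}\Big|\le\Lambda|t-s|^{2\alpha},
\end{equation}
where $\Lambda=C(1+[B]_{\alpha;[0,1]})^3\ge1$ has all moments. Indeed, the second expression is at most $C[y]_{\alpha;[s,t]}[B]_\alpha|t-s|^{2\alpha}$. Hence $[y]_{\alpha;[s,t]}\le C(1+[B]_\alpha)$ whenever $C[B]_\alpha|t-s|^\alpha\le\frac12$, and one concatenates such intervals.

\section{Correlation between the noise and the state}\label{sec:corr}

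In this section we fix $k\le K$ and $s\in[0,2]$, and put $s_i=t_i+sh$ and $Z_i=h^{-H}\Delta_iB^k$. Given deterministic continuous functions $g_i:\R^d\to[-1,1]$, we study
\begin{equation}\label{eq:Gamma}
\Gamma_n=h\sum_{i=0}^{N-2}Z_i\,g_i(y_{s_i}).
\end{equation}
Sums of this form describe the first-order effect of the drift on the quadratic variation. The trivial bound is $\E|\Gamma_n|\le C$.

\subsection{An entropy inequality}
If a random variable $V$ in $\{\pm1\}\times\R^d$ has conditional density $q$ given a $\sigma$-field $\clG$, its conditional entropy is $\Ent(V|\clG)=-\E\ln q(V)$. Mutual information is denoted by $\Inf$. For $\clG\subset\clG'$ we have $\Inf(V;\clG'|\clG)=\Ent(V|\clG)-\Ent(V|\clG')$. Let $p$ be the probability density on $\R^d$ proportional to $e^{-|x|}$. For a kernel $\varphi$ on $\R^d$ we write $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$.

The following lemma bounds the information that the state, seen at resolution $\ell$, carries about the last $m$ steps of the noise.

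\begin{lemma}\label{lem:entropy}
Let $0<\eta\le\eta_*$ and $u\in\clU_\eta$. Let $\zeta$ be any random sign, and let $\xi$ have density $p$ and be independent of $(\zeta,y,B)$. There is a constant $c_0\in(0,1)$ such that, if $\ell\le1$ and $h\ell^{\eta-1}\le c_0$, the variables $V_i=(\zeta,y_{s_i}+\ell\xi)$ satisfy
$$
h\sum_{i=m}^{N-2}\Inf(V_i;\clG_{s_{i-m}}|\clG_{s_i})\le Cm\,(h\ell^{\eta-1}+h^H),\qquad m\ge1.
$$
The constants do not depend on $\zeta$, $\ell$, $m$ or $s$.
\end{lemma}

\begin{proof}
Put $\varrho=h\ell^{\eta-1}+h^H$.

\emph{Step 1: approximation by an invertible map.} Let $u^\ell$ be a spatial mollification of $u$ at scale $\ell$, so that $|u^\ell-u|\le C\ell^\eta$ and $|Du^\ell|\le C\ell^{\eta-1}$. Fix $i<N-2$ and let $\omega=\sup_{r\in[s_i,s_{i+1}]}|\delta B_{s_ir}|$. For $x\in\R^d$, solve the ordinary integral equation
$$
z_r(x)=x+\sigma(x)\delta B_{s_ir}+\int_{s_i}^ru^\ell_v(z_v(x))\rmd v,\qquad r\in[s_i,s_{i+1}].
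$$
Set $\Phi=z_{s_{i+1}}$ if $\omega\le c_0$, and $\Phi=\mathrm{id}$ otherwise. This map is $\clG_{s_i}$-measurable. On $\{\omega\le c_0\}$, Gronwall's lemma gives $\|D\Phi-I\|_\infty\le C(\omega+h\ell^{\eta-1})$, which is at most $\frac12$ if $c_0$ is small. So $\Phi$ is a $C^1$ diffeomorphism and
\begin{equation}\label{eq:jac}
\E\|D\Phi-I\|_\infty+\E\|\ln\det D\Phi\|_\infty\le C\varrho.
\end{equation}
By \eqref{eq:apriori}, $y$ satisfies the equation for $z(y_{s_i})$ up to an error $Ch\ell^\eta+\Lambda h^{2\alpha}$. Since $\ell\ge h^{1/(1-\eta)}$, \eqref{eq:alpha} gives $h^{2\alpha}\le h^{1/(1-\eta)}\le h\ell^\eta$. Moreover, $\bbP(\omega>c_0)$ is smaller than any power of $h$. Gronwall's lemma therefore gives $\E|\Phi(y_{s_i})-y_{s_{i+1}}|\le Ch\ell^\eta$. Together with \eqref{eq:jac}, this yields
\begin{equation}\label{eq:transport}
\E\big|\Phi(y_{s_i}+\ell\xi)-(y_{s_{i+1}}+\ell\xi)\big|\le C\ell\varrho.
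\end{equation}

\emph{Step 2: the loss of entropy in one step.} Let $\clG=\clG_r$ with $r\le s_i$, and let $q$ be the conditional density of $V_{i+1}$ given $\clG$. Each $q(\pm1,\cdot)$ is a mixture of translates of $p_\ell$. Hence, almost surely, $\ln q(\zeta,\cdot)$ is $\ell^{-1}$-Lipschitz. Put $V'=(\zeta,\Phi(y_{s_i}+\ell\xi))$. We use, in this order, a change of variables with \eqref{eq:jac}, Gibbs' inequality, and \eqref{eq:transport}:
\begin{equation}\label{eq:onestep}
\Ent(V_i|\clG)-C\varrho\le\Ent(V'|\clG)\le-\E\ln q(V')\le\Ent(V_{i+1}|\clG)+C\varrho.
\end{equation}
All these entropies are finite. Indeed, the conditional densities of $V_i$ are bounded by $C\ell^{-d}$, and $\E|y_{s_i}+\ell\xi|\le C$. Gibbs' inequality with the reference density $p/2$ then gives, for all $i$ and $r$,
\begin{equation}\label{eq:range}
-C-d\ln(1/\ell)\le\Ent(V_i|\clG_r)\le C.
\end{equation}

\emph{Step 3: summation.} Let $S_i=\Ent(V_i|\clG_{s_i})$. Applying \eqref{eq:onestep} $m$ times with $\clG=\clG_{s_{i-m}}$ gives $\Ent(V_i|\clG_{s_{i-m}})\ge S_{i-m}-Cm\varrho$. Thus
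$$
\Inf(V_i;\clG_{s_{i-m}}|\clG_{s_i})\le S_i-S_{i-m}+Cm\varrho.
$$
The differences telescope along each residue class modulo $m$. By \eqref{eq:range} their sum is at most $Cm(1+\ln(1/\ell))\le Cm\ell^{\eta-1}$. Summing over $i$ and multiplying by $h$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:holder}
Let $0<\eta\le\eta_*$, $u\in\clU_\eta$, and $[g_i]_\eta\le1$ for all $i$. Then $\E|\Gamma_n|\le Ch^{\eta/(1-\eta)}$.
\end{theorem}

\begin{proof}
Write $\mu=h^{1/(1-\eta)}$. Since $\frac\eta{1-\eta}\le H-\frac12\le\frac H2$, we have $h^{1/2}\le h^{H/2}\le\mu^\eta$. Decompose $Z_i=\sum_j(G_{i,j}^-+G_{i,j}^+)$ by Lemma \ref{lem:split} with $t=s_i$. For fixed $j$, the variables $G^+_{i,j}g_i(y_{s_i})$ are orthogonal when their indices $i$ differ by at least $2^j$. Hence
\begin{equation}\label{eq:plus}
\Big\|h\sum_iG_{i,j}^+g_i(y_{s_i})\Big\|_2\le C2^{j(\frac12-H)}h^{1/2}.
\end{equation}
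Next let $m\ge1$, and let $G_i$ be standard Gaussian, $\clG_{s_i-mh}$-measurable and independent of $\clG_{s_i}$. We claim that
\begin{equation}\label{eq:minus}
\E\Big|h\sum_iG_ig_i(y_{s_i})\Big|\le C\sqrt m\,\mu^\eta.
\end{equation}
With $m=2^j$, this bounds the contribution of the $G_{i,j}^-$ by $C2^{j(\frac12-H)}\mu^\eta$. This bound and \eqref{eq:plus} are summable in $j$ because $H>\frac12$. So it remains to prove \eqref{eq:minus}.

The terms with $i<m$ contribute at most $\min\{1,mh\}\le\sqrt{mh}$. Let $\zeta$ be the sign of the sum of the other terms. Let $J$ be the largest integer with $h2^{J(1-\eta)}\le c_0$, so that $\mu\le2^{-J}\le C\mu$. We can write
\begin{equation}\label{eq:LP}
g_i=\sum_{\ell}g_i^\ell*p_\ell+\clO(\mu^\eta),\qquad\|g_i^\ell\|_\infty\le C\ell^\eta,
\end{equation}
where $\ell$ ranges over $1,\frac12,\dots,2^{-J}$. To see this, choose $\psi$ with $\hat\psi\in C_c^\infty$ and $\int\psi=1$. The Fourier transform of $p$ is $(1+|\cdot|^2)^{-(d+1)/2}$, which is smooth and has no zeros. Hence $\psi=\varphi^0*p$ and $\psi-\psi_2=\varphi*p$ for Schwartz functions $\varphi^0,\varphi$ with $\int\varphi=0$. Take $g_i^1=g_i*\varphi^0$, and $g_i^\ell=g_i*\varphi_\ell$ for $\ell<1$. Then the sum in \eqref{eq:LP} telescopes to $g_i*\psi_{2^{-J}}$.

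Fix $\ell$ and let $V_i$ be as in Lemma \ref{lem:entropy}. A law with mean $a$ has relative entropy at least $a^2/2$ with respect to the standard Gaussian law. Therefore $\E[\E[G_i|V_i]^2]\le2\Inf(V_i;G_i)$, and
$$
\E[\zeta G_i\,(g_i^\ell*p_\ell)(y_{s_i})]=\E[G_i\,\zeta g_i^\ell(y_{s_i}+\ell\xi)]\le C\ell^\eta\sqrt{\Inf(V_i;G_i)}.
$$
The two assumptions on $G_i$ and the chain rule give, for $i\ge m$,
$$
\Inf(V_i;G_i)\le\Inf(V_i,\clG_{s_i};G_i)=\Inf(V_i;G_i|\clG_{s_i})\le\Inf(V_i;\clG_{s_{i-m}}|\clG_{s_i}).
$$
By \eqref{eq:LP}, the Cauchy--Schwarz inequality and Lemma \ref{lem:entropy},
$$
\E\Big|h\sum_{i\ge m}G_ig_i(y_{s_i})\Big|\le C\mu^\eta+C\sqrt m\sum_\ell\big(h^{1/2}\ell^{(3\eta-1)/2}+h^{H/2}\ell^\eta\big).
$$
Since $0<\eta<\frac13$, the last sum is at most $C(h^{1/2}\mu^{(3\eta-1)/2}+h^{H/2})\le C\mu^\eta$. This proves \eqref{eq:minus}.
\end{proof}

\subsection{Elliptic noise}
When the noise acts in every direction, no H\"older condition is needed.

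\begin{proposition}\label{prop:elliptic}
If the noise is uniformly elliptic and $u\in\clU_0$, then $\E|\Gamma_n|\le C(h^{H-\frac12}+h^{1-H})$.
\end{proposition}

\begin{proof}
Fix $i$ and write $t=s_i$, $Z=Z_i$, $g=g_i$. We first show that
\begin{equation}\label{eq:mixingale}
\big\|\E[Zg(y_t)|\clF_{t-\rho}]\big\|_2\le C\big((h/\rho)^H+h^{1-H}\big),\qquad0<\rho\le t.
\end{equation}
For $0<\tau\le t$, let $Y^\tau=y_{t-\tau}+\sigma(y_{t-\tau})\delta B_{t-\tau,t}$. By \eqref{eq:apriori}, $|Y^\tau-y_t|\le2\Lambda\tau$. By \eqref{eq:mvn}, $B_t-\E[B_t|\clF_{t-\tau}]=\nu\tau^HG$, where $\nu=\nu(H)>0$ and $G$ is a standard Gaussian vector independent of $\clF_{t-\tau}$. Decompose
$$
Z=Z^0+\gamma G^k+Z^\perp,\qquad Z^0=\E[Z|\clF_{t-\tau}],\quad\gamma=\E[ZG^k],
$$
so that $Z^\perp$ is centered and independent of $(\clF_{t-\tau},G)$. The kernel of $Z$ with respect to $W^k$ is bounded by $Ch^{-1/2}(1+|t-r|/h)^{H-5/2}$. Since $\int_0^\infty(1+r)^{H-5/2}r^{H-1/2}\rmd r<\infty$ and $2-H>H$, this gives
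\begin{equation}\label{eq:proj}
\|Z^0\|_4+|\gamma|\le C\min\{1,h/\tau\}^H.
\end{equation}
In particular, $\|\E[Zg(Y^\rho)|\clF_{t-\rho}]\|_2\le C(h/\rho)^H$.

Let $A$ range over a compact set of $d\times K$ matrices of rank $d$. The functions
$$
(a,A)\mapsto\E\,\tilde g(a+AG),\qquad(a,A)\mapsto\E[G^k\tilde g(a+AG)]
$$
are bounded and Lipschitz, uniformly over $|\tilde g|\le1$. This follows by differentiating the Gaussian density of $a+AG$ and using $\E[G|AG]=A^\top(AA^\top)^{-1}AG$.

For $2\tau\le t$ we have $Y^\tau=\nu\tau^H(a+AG)$ and $Y^{2\tau}=\nu\tau^H(a'+A'G)$, where $A=\sigma(y_{t-\tau})$, $A'=\sigma(y_{t-2\tau})$, and $a,a'$ are $\clF_{t-\tau}$-measurable. Since $\nu\tau^H(a-a')=\E[Y^\tau-Y^{2\tau}|\clF_{t-\tau}]$ and $\alpha>1-H$, we get $\|a-a'\|_4+\|A-A'\|_4\le C\tau^{1-H}$. Hence, by \eqref{eq:proj},
$$
\big\|\E[Z(g(Y^\tau)-g(Y^{2\tau}))|\clF_{t-\tau}]\big\|_2\le C\min\{1,h/\tau\}^H\tau^{1-H}.
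$$
Because $\frac12<H<1$, the sum of the right-hand side over $\tau=\rho/2,\rho/4,\dots$ is at most $Ch^{1-H}$. As $g(Y^\tau)\to g(y_t)$ boundedly when $\tau\to0$, \eqref{eq:mixingale} follows.

Now take $m=\lceil h^{-(1-H)/H}\rceil$ and $\rho=mh$. The terms of $\Gamma_n$ with $i<m$ contribute at most $C\sqrt{mh}$. From each other term subtract its conditional expectation given $\clF_{s_i-\rho}$. By \eqref{eq:mixingale} this costs $Ch^{1-H}$ in total. The resulting terms are orthogonal when their indices differ by at least $m+2$, so they contribute at most $C\sqrt{mh}$. Finally, $\sqrt{mh}\le Ch^{(H-1/2)/H}\le Ch^{H-1/2}$.
\end{proof}

\section{Convergence rates for the scaled quadratic variation}\label{sec:qv}

A \emph{test function} is an $f\in C^2(\R^d)$ with bounded first and second derivatives. Let $c_H=4-4^H$, the variance of $h^{-H}\Delta_iB^k$, and define
$$
Q_n(f)=\frac{h^{1-2H}}{c_H}\sum_{i=0}^{N-2}\big(\Delta_if(y)\big)^2,\qquad Q(f)=\sum_{k=1}^K\theta_k^2\int_0^1\sigma_k[f]^2(y_r)\,\rmd r.
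$$

\begin{theorem}\label{thm:qv}
In each setting of \eqref{eq:kappa}, every test function $f$ and every solution of \eqref{eq:model} satisfy
$$
\E|Q_n(f)-Q(f)|\le Ch^\kappa.
$$
Moreover, $\E|\langle f(y)\rangle_1^{(1-2H),n}-Q(f)|\le Ch^{1-H}$ for all $u\in\clU_0$.
\end{theorem}

\begin{proof}
Replacing $\eta$ by $\min\{\eta,\eta_*\}$ enlarges the class of drifts and leaves $\kappa$ unchanged, so we assume $\eta\le\eta_*$. Let $\phi^k=\theta_k\sigma_k[f]$ and $Z_i=h^{-H}\Delta_iB\in\R^K$. Taylor's formula, \eqref{eq:apriori} and $2\alpha-H=\frac12$ give
$$
h^{-H}\Delta_if(y)=\phi(y_{t_i})\cdot Z_i+h^{1-H}U_i+\clO(\Lambda^2h^{1/2}),
$$
where
$$
U_i=Df(y_{t_i})\int_0^2\operatorname{sgn}(s-1)\,u_{t_i+sh}(y_{t_i+sh})\,\rmd s
$$
is bounded. Therefore $c_HQ_n(f)=I_1+2I_2+I_3$ up to an error $\clO(h^{1/2})$ in $L^1(\Omega)$, with
$$
I_1=h\sum_i(\phi(y_{t_i})\cdot Z_i)^2,\qquad I_2=h^{2-H}\sum_iU_i\,\phi(y_{t_i})\cdot Z_i,\qquad I_3=h^{3-2H}\sum_iU_i^2.
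$$

\emph{The term $I_1$.} Fix $k,l$, and put $w=\phi^k(y)\phi^l(y)$ and $\xi_i=Z_i^kZ_i^l-c_H1_{k=l}$. The correlations of $(Z_i)$ are $\clO(|i-i'|^{2H-4})$. By Wick's formula, a sum of $m$ consecutive $\xi_i$ has $L^2$-norm at most $Cm^{1/2}$. Write $w_{t_i}$ as the telescoping sum of the dyadic step approximations of $w$ at levels $0,\dots,n$. The term of level $j$ is constant on $2^j$ intervals and bounded by $C\Lambda2^{-j\alpha}$. Hence
\begin{equation}\label{eq:chain}
\E\Big|h\sum_iw_{t_i}\xi_i\Big|\le Ch\sum_{j=0}^n2^{j(1-\alpha)}2^{(n-j)/2}\le Ch^{1/2}.
\end{equation}
The Riemann sums of $w$ have error $\clO(\Lambda h^\alpha)$, so $\E|I_1-c_HQ(f)|\le Ch^{1/2}$.

\emph{The term $I_2$.} Under the integral defining $U_i$, replace $(\phi^kDf)(y_{t_i})$ by $(\phi^kDf)(y_{t_i+sh})$. The error in $I_2$ is $\clO(h^\alpha)$ in $L^1(\Omega)$. What remains is $h^{1-H}$ times a sum over $k$ and an integral over $s$ of expressions \eqref{eq:Gamma}, with
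$$
g_i=\operatorname{sgn}(s-1)\,\phi^k\,Df\,u_{t_i+sh}.
$$
These functions are continuous, uniformly bounded and uniformly $\eta$-H\"older. Theorem \ref{thm:holder}, or the trivial bound if $\eta=0$, gives $\E|I_2|\le C(h^{1/2}+h^{\frac1{1-\eta}-H})$. In setting (C), Proposition \ref{prop:elliptic} gives $\E|I_2|\le C(h^{1/2}+h^{2-2H})$.

\emph{The term $I_3$.} We always have $I_3\le Ch^{2-2H}$. In setting (B) we may subtract $u_{t_i}(y_{t_i})$ under the integral, which gives $|U_i|\le C\Lambda h^{\alpha\eta}$. Since $2\alpha\eta\ge\frac\eta{1-\eta}$ by \eqref{eq:alpha}, it follows that $\E I_3\le Ch^{\frac1{1-\eta}-H}$. This proves the first assertion.

For the second, use the same expansion with first differences. The trivial bounds show that $I_2$ and $I_3$ are $\clO(h^{1-H})$ in $L^1(\Omega)$. The correlations of $m$ consecutive increments of $B^k$ lie in $[0,1]$ and sum to $m^{2H}$, so a sum of $m$ consecutive $\xi_i$ now has $L^2$-norm at most $Cm^H$. The bound in \eqref{eq:chain} becomes $Ch\sum_j2^{j(1-\alpha)}2^{(n-j)H}\le Ch^{1-H}$.
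\end{proof}

\section{Estimating the parameters}\label{sec:est}

We use the least-squares scheme of \cite[Section 5]{LN} with $Q_n$ in place of the first-difference variation. Fix test functions $f_1,\dots,f_M$ and set
$$
X^{mk}=\int_0^1\sigma_k[f_m]^2(y_r)\,\rmd r,\qquad X_n^{mk}=h\sum_{i=0}^{N-1}\sigma_k[f_m]^2(y_{t_i}),\qquad Y_n^m=Q_n(f_m).
$$
Let $\beta_n$ be a measurable minimizer of $b\mapsto|Y_n-X_nb|$ over $[\frac14,4]^K$, and let $\theta_n=\sqrt{\beta_n}$ componentwise. If $H$ is unknown, put
$$
T_n=\sum_{m=1}^M\sum_{i=0}^{N-2}(\Delta_if_m(y))^2,\qquad H_n=\frac12+\frac12\log_2\frac{T_{n-1}}{T_n},
$$
with $H_n=\frac34$ if this does not define a number in $(0,1)$. Let $\bar\theta_n$ be $\theta_n$ computed with $H_n$ in place of $H$. Finally, let $\lambda(A)=\min_{|b|=1}|Ab|$.

\begin{theorem}\label{thm:estimation}
In each setting of \eqref{eq:kappa}, every solution of \eqref{eq:model} satisfies
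\begin{equation}\label{eq:upper}
\E\big[\lambda(X_n)\,|\theta_n-\theta|\big]\le Ch^\kappa.
\end{equation}
Almost surely on the event that the columns of $X$ are linearly independent, for every $\epsilon>0$,
$$
|\theta_n-\theta|+|H_n-H|+|\bar\theta_n-\theta|=\clO(h^{\kappa-\epsilon}).
$$
\end{theorem}

\begin{proof}
Let $\beta=(\theta_k^2)_k$, so that $(X\beta)^m=Q(f_m)$. Minimality of $\beta_n$ gives
\begin{equation}\label{eq:ls}
\lambda(X_n)|\theta_n-\theta|\le|X_n(\beta_n-\beta)|\le2|Y_n-X_n\beta|.
\end{equation}
By Theorem \ref{thm:qv} and \eqref{eq:apriori}, $r_n=|Y_n-X\beta|+|X_n-X|$ satisfies $\E r_n\le Ch^\kappa$. This proves \eqref{eq:upper}.

It also shows that $\sum_nn^{-2}2^{n\kappa}r_n<\infty$ almost surely, so $r_n=\clO(n^2h^\kappa)$. If $\lambda(X)>0$, the bound on $\theta_n$ follows from \eqref{eq:ls}. In that case $\sum_m(X\beta)^m>0$, and the identity $T_n=c_Hh^{2H-1}\sum_mY_n^m$ gives $H_n-H=\clO(n^2h^\kappa)$. Replacing $H$ by $H_n$ multiplies $Y_n$ by $h^{2(H-H_n)}c_H/c_{H_n}=1+\clO(n^3h^\kappa)$. Applying \eqref{eq:ls} to the modified vector gives the bound on $\bar\theta_n$.
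\end{proof}

\begin{remark}\label{rem:original}
Inequality \eqref{eq:ls} also holds for the unconstrained minimizer used in \cite{LN}, with any negative components set to zero before taking square roots. By the second part of Theorem \ref{thm:qv}, that estimator therefore satisfies \eqref{eq:upper} on $\clU_0$ with $\kappa=1-H$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $H$ is known, $y_0=0$, and $\sigma_k=e_k$ for $k\le K\le d$. An estimator is any measurable function of $(y_{t_0},\dots,y_{t_N})$.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all large $n$ and every estimator $\hat\theta$, in each of the following cases there are $\theta\in\Theta$ and a drift $u$ of the stated kind with $\bbP(|\hat\theta-\theta|\ge c\,\varepsilon_n)\ge\frac14$:
\begin{enumerate}[(i)]
\item $\varepsilon_n=h^{1/2}$ and $u=0$;
\item $\varepsilon_n=h^{2-2H}/n$, and $u\in\clU_0$ depends on time only;
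\item $\varepsilon_n=h^{\frac1{1-\eta}-H}/\sqrt n$ and $u\in\clU_\eta^\circ$, provided that $d\ge K+2$. If $d\ge K+3$, then $u$ can be taken independent of time.
\end{enumerate}
In each case the equation has a unique solution for almost every path of $B$.
\end{theorem}

With $f_m(x)=x^m$, $m\le K$, we have $X_n=I$. A drift in $\clU_0$ that depends on time only belongs to every $\clU_\eta$. So Theorems \ref{thm:estimation} and \ref{thm:lower} give the following.

\begin{corollary}\label{cor:minimax}
Let $\sigma_k=e_k$. Consider setting \textnormal{(A)} or \textnormal{(B)} with $d\ge K+2$, or setting \textnormal{(C)} with $d=K$. For all large $n$,
$$
\frac{c\,h^\kappa}n\le\inf_{\hat\theta}\ \sup_{\theta,u,y}\ \E|\hat\theta-\theta|\le Ch^\kappa,
$$
where the supremum is over $\theta\in\Theta$, the drifts of the setting, and the solutions of \eqref{eq:model}. If $d\ge K+3$, the statement for \textnormal{(B)} remains true when only time-independent drifts are allowed.
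\end{corollary}

We prove Theorem \ref{thm:lower} by Le Cam's method \cite[Chapter 2]{Tsy}. Let $P$ and $P'$ be mixtures, over admissible drifts, of the laws of the observations at parameters $\theta$ and $\theta'$. Suppose that their total variation distance is at most $\frac12$. Then under one of them $\hat\theta$ has error at least $\frac12|\theta-\theta'|$ with probability at least $\frac14$, and the same holds for some drift in that mixture.

We vary only $\theta_1$ and give zero drift to all coordinates not mentioned, so we may assume $K=1$. Let $\chi$ be the symmetric tent function with support $[0,1]$ and integral one. On the cell $[t_i,t_{i+1}]$ we use the rescaled time $s=(t-t_i)/h$. By Fernique's theorem and a union bound, there is $A\ge1$ such that, with
\begin{equation}\label{eq:event}
L=Ah^H\sqrt n,\qquad E_n=\Big\{\max_i\sup_{t\in[t_i,t_{i+1}]}|\delta B_{t_it}|\le L/4\Big\},
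\end{equation}
we have $\bbP(E_n)\to1$.

\subsection{Drifts depending on time only}

\begin{proof}[Proof of Theorem \ref{thm:lower} (i) and (ii)]
For (i), the relative entropy of the sampled law of $\theta B$ with respect to that of $B$ is $\frac N2(\theta^2-1-\ln\theta^2)$. This is at most $\frac14$ for $\theta^2=1+h^{1/2}$, and Pinsker's inequality applies.

For (ii), let $B'$ be an independent copy of $B$. If $B'$ satisfies the condition in \eqref{eq:event}, put $u_t=\chi(s)\,\delta B'_{t_it_{i+1}}/L$ on the $i$-th cell. Otherwise put $u=0$. Then $u$ is continuous and $|u|\le\frac12$. For $\theta=1$ the observations coincide, with probability tending to one, with those of $B+(h/L)B'$. This process has the law of $\theta'B$ with $\theta'=(1+h^2/L^2)^{1/2}$, and $\theta'-1\ge ch^{2-2H}/n$.
\end{proof}

\subsection{A memory that is erased before each observation}

\begin{proof}[Proof of Theorem \ref{thm:lower} (iii)]
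For $\eta>\frac12$ the claim follows from (i). We treat $0<\eta\le\frac12$ with constants independent of $\eta$. The case $\eta=0$ then follows by using the construction with $\eta=1/n$, since $h^{1/(1-1/n)}\ge h/4$.

\emph{Step 1: the drift.} Write $y=(x,z)\in\R\times\mathbb C$, with the noise acting on $x$. Put $\mu=h^{1/(1-\eta)}$, so that $h\mu^\eta=\mu\le h\le L/4$. Let $\chi_j(s)=5\chi(5s-j)$ for $j=1,\dots,4$. These functions have integral one and supports $[\frac j5,\frac{j+1}5]$. Let $F_0:\R\to[-1,1]$ be $2\pi$-periodic and $1$-Lipschitz, with $F_0(\vartheta)=\vartheta$ on $[-1,1]$. For a small constant $b\in(0,\frac12)$, define
$$
P(re^{\rmi\vartheta})=\min\{r,1\}^\eta e^{\rmi\vartheta},\qquad F(re^{\rmi\vartheta})=\min\{4r,b^2\}F_0(\vartheta).
$$
Given a sign $\pm$, a number $\tau\in(0,\frac15)$ and $\gamma\in[-1,1]^N$, define $u=(u^x,u^z)$ on the $i$-th cell by
\begin{align*}
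u^x&=b\mu^\eta\Big[\pm\chi_2(s)\,F\big(e^{\rmi x/L}\,\overline z/\mu\big)+\gamma_i\chi_4(s)\Big],\\
u^z&=b\mu^\eta\Big[\tau\chi(s/\tau)\,e^{\rmi x/L}+\big(\chi_1(s)-2\chi_3(s)\big)P(z/\mu)\Big].
\end{align*}
The brackets vanish at the endpoints of each cell. The function $P$ is bounded with $[P]_\eta\le3$, and all other factors are bounded Lipschitz functions of $(t/h,x/L,z/\mu)$. So the brackets are bounded and $\eta$-H\"older in these variables, with universal constants. Since $h,L\ge\mu$, we get $u\in\clU_\eta^\circ$ for a small universal $b$. We pair the sign $\pm$ with the parameter
$$
\theta_\pm=e^{\mp\epsilon},\qquad\epsilon=\frac{b^3\mu}{2L}.
$$
Then $|\theta_+-\theta_-|\ge ch^{\frac1{1-\eta}-H}/\sqrt n$.

\emph{Step 2: the dynamics on one cell.} Suppose that $z_{t_i}=0$, and write $v=z/\mu$. During $s\in[0,\frac15]$ the coordinate $x$ has no drift, and $v$ reaches the value
\begin{equation}\label{eq:write}
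b\tau e^{\rmi x_{t_i}/L}\,J_i,\qquad J_i=\int_0^\tau\chi(s/\tau)\exp\big(\rmi\theta_\pm\delta B_{t_i,t_i+sh}/L\big)\rmd s.
\end{equation}
Almost surely $J_i\ne0$. Indeed, write $\delta B_{t_i,t_i+sh}=k(s)\xi+B'_s$, where $\xi=\delta B_{t_it_{i+1}}$ is independent of $B'$. The function $k$ is strictly increasing because $H>\frac12$. As a function of $\xi$, $J_i$ is thus the Fourier transform of a non-zero compactly supported measure, and its zeros are isolated. Put $\hat x_i=x_{t_i}+L\arg J_i$, with $\arg$ in $(-\pi,\pi]$. By continuity of $B$, $\hat x_i-x_{t_i}\to0$ as $\tau\to0$.

The modulus of \eqref{eq:write} is at most $b\tau^2$, and we take $\tau$ so small that $(b\tau^2)^{1-\eta}\le(1-\eta)b$. During $s\in[\frac15,\frac25]$ the argument of $v$ is constant and $|v|^{1-\eta}$ increases by $(1-\eta)b$. At the end of this stage,
$$
v=|v|e^{\rmi\hat x_i/L},\qquad|v|\ge b^2/4,\qquad|v|^{1-\eta}\le2(1-\eta)b<1.
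$$
During $s\in[\frac25,\frac35]$ the coordinate $z$ is constant and
\begin{equation}\label{eq:feedback}
u^x=\pm b^3\mu^\eta\chi_2(s)\,F_0\big((x-\hat x_i)/L\big).
\end{equation}
During $s\in[\frac35,\frac45]$, $|v|^{1-\eta}$ decreases at rate $2(1-\eta)b\chi_3(s)$ until $v=0$. So $v$ reaches zero, where it stays. During $s\in[\frac45,1]$ the drift adds $b\mu\gamma_i$ to $x$.

Each stage has a unique solution. Indeed, the drift is locally Lipschitz except for $P$ at the origin, the expanding stage starts away from the origin, and $|v|$ cannot increase in the contracting stage. By induction, the solution is unique and adapted, and $z_{t_i}=0$ for all $i$. The equation is invariant under $(x,z)\mapsto(x+a,e^{\rmi a/L}z)$ for $a\in\R$. Consequently
\begin{equation}\label{eq:obs}
\delta x_{t_it_{i+1}}=D_i^{\pm,\tau}+b\mu\gamma_i,
\end{equation}
where $D_i^{\pm,\tau}$ is a function of the increments of $B$ on the cell and does not depend on $\gamma$.

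\emph{Step 3: time reversal.} On $E_n$ we have $|\delta x_{t_it}|\le L/2+h\le3L/4$ throughout each cell. For each path in $E_n$ and all small $\tau$, it follows that $|x_t-\hat x_i|\le L$. Then \eqref{eq:feedback} equals $\pm a(t-t_i)(x_t-\hat x_i)$, where
$$
a(r)=\frac{b^3\mu^\eta}L\chi_2(r/h),\qquad\int_0^ha(r)\,\rmd r=2\epsilon,\qquad a(h-r)=a(r).
$$
Solving this linear equation gives $D_i^{\pm,\tau}=D_i^\pm+(e^{\pm2\epsilon}-1)(x_{t_i}-\hat x_i)$, with
$$
D_i^\pm=\int_0^hw_\pm(r)\,\rmd B_{t_i+r},\qquad w_\pm(r)=\exp\Big(\mp\epsilon\pm\int_r^ha(r')\,\rmd r'\Big).
$$
Hence $D^{\pm,\tau}\to D^\pm$ almost surely on $E_n$ as $\tau\to0$. The vectors $D^\pm$ are centered Gaussian, with
$$
\E[D_i^\pm D_j^\pm]=H(2H-1)\int_0^h\!\!\int_0^hw_\pm(r)w_\pm(r')\,|(i-j)h+r-r'|^{2H-2}\,\rmd r\,\rmd r'.
$$
The properties of $a$ give $w_-(h-r)=w_+(r)$. The substitution $(r,r')\mapsto(h-r',h-r)$ preserves $r-r'$. Therefore $D^+$ and $D^-$ have the same law.

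\emph{Step 4: total variation.} Draw $\gamma$ uniformly from $[-1,1]^N$, independently of $B$, and let $P_\pm^\tau$ be the resulting laws of the observations. By \eqref{eq:obs}, the total variation distance between the law of the observed increments and that of $D^\pm+b\mu\gamma$ is at most
$$
\E\min\Big\{1,\ \frac1{b\mu}\sum_i|D_i^{\pm,\tau}-D_i^\pm|\Big\}.
$$
For fixed $n$, the upper limit of this quantity as $\tau\to0$ is at most $\bbP(E_n^c)$. The observed values of $z$ are all zero. By Step 3, $P_+^\tau$ and $P_-^\tau$ are therefore at distance at most $\frac12$ if $n$ is large and $\tau$ is small. Le Cam's method gives the claim.

If one more coordinate $q$ is available, give it the constant drift $\frac12$, and replace $t$ in the formulas for $u$ by the projection of $2q$ onto $[0,1]$. For small $b$ this defines a time-independent drift in $\clU^\circ_\eta$. The law of $(x,z)$ is unchanged, and $q_t=t/2$ carries no information.
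\end{proof}

\end{document}
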